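\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\Pol}{\mathcal{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf Unbiasedness of linear order-statistic inequality index estimators
at one sample size:\\ Sharp distance to gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural estimators of linear order-statistic inequality indices are unbiased
under gamma populations. This paper proves a sharp converse that uses only one
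sample size. Suppose that the estimators of all indices of order $m$ are unbiased
at some $n\ge m$, and that the Gini coefficient lies in a fixed compact subset of
$(0,1)$. Then the population is within Kolmogorov distance $(\pi+o(1))/(2m)$ of
the gamma law with the same mean and Gini coefficient, as $m\to\infty$, uniformly
in $n$. No density and no moment beyond the mean are assumed. The constant is
optimal: for large $m$ it is attained by exactly unbiased populations with
$\lceil m/2\rceil+1$ support points, the smallest number possible. For Poisson
processes the converse is exact. Among pure-jump subordinators with infinitely
many jumps and finite mean, only gamma processes have ranked normalized jumps that
are all uncorrelated with the total.
\end{abstract}

\section{Introduction}

Inequality indices are ratios, and their estimators are usually biased in finite
samples \citep{Deltas}. Gamma populations are an exception. \citet{Baydil} showed
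this for the Gini coefficient (see also \citealp{Shih}), and \citet{VS26} extended
it to every linear order-statistic inequality index
\begin{equation}\label{index}
I_m=\frac1{m\mu}\sum_{k=1}^m a_k\,\E[X_{k:m}],\qquad
\sum_{k=1}^m a_k=0,\quad a_1\le\cdots\le a_m ,
\end{equation}
where $\mu=\E[X]$ and $X_{1:m}\le\cdots\le X_{m:m}$ are order statistics. Later
work covers general homogeneous kernels \citep{VSQ} and computes the bias under
gamma mixtures \citep{VQ}.

How far unbiasedness reaches beyond the gamma family was asked by \citet{VS25}, and
\citet{VS26} point out that their proof does not carry over to other families. It
uses the independence of the total and the vector of shares, which characterizes
the gamma law \citep{Lukacs}. Other characterizations assume constancy of a
regression \citep{KhatriRao,KLR}, independence of the sample mean and one
order-statistic ratio, for populations with a positive continuous density
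\citep{LinStoyanov}, or stability of a scale family under exponential tilting
\citep{VS25}. Each of these hypotheses is an identity between functions. Similarly,
the characterization of the normal law by covariances of order statistics
\citep{Govindarajulu} uses all sample sizes.

Unbiasedness at a given sample size is a much weaker property. For the whole class
\eqref{index} it amounts to $m-1$ scalar equations. When $m=n$ and $X>0$, it says
only that the ordered shares are \emph{uncorrelated} with the total. This paper
determines how much these equations say about the population.

Our first main result (Theorem~\ref{upper}) is a pointwise bound. Let $F$ be a
population whose Gini coefficient lies in $[\delta,1-\delta]$, and under which all
estimators of order $m$ are unbiased at some $n\ge m$. If $H$ is the gamma
distribution function with the same mean and Gini coefficient, then
\[
|F(x)-H(x)|\le\frac{\pi\sqrt{H(x)[1-H(x)]}+\varepsilon_m}{m},\qquad x\ge0,
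\]
where $\varepsilon_m\to0$ depends only on $m$ and $\delta$. To our knowledge, no
bound of any order on this distance was previously available.

Our second main result (Theorem~\ref{discrete} and Corollary~\ref{sharp}) shows
that the bound is asymptotically sharp. An unbiased population has at least
$\lceil m/2\rceil+1$ support points. Once $m$ is large in terms of $\delta$, this
number is achieved for every $n\ge m$ and every Gini coefficient in
$[\delta,1-\delta]$, and the resulting populations attain the bound. Thus the
largest distance to the gamma family compatible with unbiasedness is asymptotic to
$\pi/(2m)$, whatever the sample size.

Our third main result (Theorem~\ref{poisson}) replaces the sample by a Poisson
process with infinitely many points and finite expected total. Here zero
correlation between the ranked shares and the total characterizes the gamma
process exactly. The known characterization requires independence
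\citep[Lemma~3]{TVY}.

The sections are arranged as follows. Section~\ref{sec:bias} expresses unbiasedness
as orthogonality to polynomials, and Section~\ref{sec:basic} collects four tools.
Sections~\ref{sec:upper}, \ref{sec:discrete} and~\ref{sec:poisson} prove the three
main results, and Section~\ref{sec:end} concludes.

\section{Unbiased populations and a formula for the bias}\label{sec:bias}

A \emph{population} is the cumulative distribution function (CDF) $F$ of a
non-negative, non-degenerate random variable $X$ with finite mean. Its Gini
coefficient is $G(F)=\E|X_1-X_2|/(2\mu)$. For an i.i.d.\ sample $X_1,\ldots,X_n$
with $n\ge m\ge2$, the estimator of \citet{VS26} is
\[
\widehat I_m=\frac1{m\overline X}\binom nm^{-1}
\sum_{1\le i_1<\cdots<i_m\le n}\ \sum_{k=1}^m a_kX_{k:\mathbf i},
\]
where $X_{k:\mathbf i}$ is the $k$th smallest of $X_{i_1},\ldots,X_{i_m}$, and
$\widehat I_m=0$ if $\overline X=0$. We call $F$ \emph{$(m,n)$-unbiased} if
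$\E[\widehat I_m]=I_m$ at sample size $n$ for all weights in \eqref{index}.

By scale invariance we take $\mu=1$. Let $q$ be the left-continuous quantile
function of $F$, $p=F(0)$ and $\Lap(z)=\E[e^{-zX}]$. Let $F_z$ be the tilted law
$e^{-zx}\dd F(x)/\Lap(z)$, with quantile function $Q_z\le q$ and mean
$\mu_z=-\Lap'(z)/\Lap(z)$. Define
\begin{equation}\label{qbar}
\bar q(u)=p^n+\int_0^\infty Q_z(u)\,n\Lap^n(z)\,\dd z,\qquad 0<u<1 .
\end{equation}
This function is non-decreasing and has integral one. We write $\Pol_N$ for the
polynomials of degree at most $N$, and $\|\cdot\|$ for the supremum norm.

The next formula follows from the tilting method of \citet{dlP} and \citet{VS25}.

\begin{proposition}\label{bias}
A population is $(m,n)$-unbiased if and only if $\int_0^1P\,(\bar q-q)\,\dd u=0$
for all $P\in\Pol_{m-1}$.
\end{proposition}

\begin{proof}
We have $I_m=\int_0^1wq$, where
$w(u)=\sum_k a_k\binom{m-1}{k-1}u^{k-1}(1-u)^{m-k}$ and $\int_0^1w=0$. Applying
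$1/S=\int_0^\infty e^{-zS}\dd z$ to the sample total $S$ gives
\[
\E[\widehat I_m]=\int_0^\infty n\Lap^n(z)\int_0^1wQ_z\,\dd u\,\dd z=\int_0^1w\bar q .
\]
The weights in \eqref{index} span the hyperplane $\sum_ka_k=0$, so the functions
$w$ span the members of $\Pol_{m-1}$ with integral zero. Finally,
$\int_0^1(\bar q-q)=0$ always holds.
\end{proof}

\begin{remark}
Let $X>0$. The same computation shows that the factors
$\Delta_{n,r}=\E[X_{r:r}/\overline X]-\E[X_{r:r}]/\mu$ of \citet{VS26} equal
$\int_0^1ru^{r-1}(\bar q-q)\,\dd u$. Hence $F$ is $(m,n)$-unbiased exactly when
$\Delta_{n,2}=\cdots=\Delta_{n,m}=0$. It is $(n,n)$-unbiased exactly when
$\mathrm{Cov}(X_{k:n}/S,\,S)=0$ for all $k$.
\end{remark}

\section{Basic properties}\label{sec:basic}

Let $\ell(u)=\int_0^uq$ be the Lorenz curve and $K(u)=u-\ell(u)$. The function $K$
is concave and positive on $(0,1)$. Put
\begin{equation}\label{A}
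A(u)=\int_{(0,u)}K\,\dd q=\int_0^u[q(u)-q(s)][1-q(s)]\,\dd s
=K(u)q(u)-\ell(u)+\int_0^uq^2 .
\end{equation}
Then $A$ increases from $0$ to $\mathrm{Var}(X)$, and $A(u)\le uq(u)$.

We index the tilted laws by $\tau=-\log\Lap(z)$, so that $\dd\tau=\mu_z\dd z$. Let
$q_\tau=Q_z/\mu_z$, let $\ell_\tau$ and $A_\tau$ be the corresponding functions,
and let $v_\tau=\int_0^1(q_\tau-1)^2$, which is finite for $\tau>0$.

\begin{lemma}\label{flow}
We have $\log\mu_z=-\int_0^\tau v_s\,\dd s$ and
$\ell_\tau(u)-\ell(u)=\int_0^\tau[v_s\ell_s(u)-A_s(u)]\,\dd s$.
\end{lemma}

\begin{proof}
The first identity follows from $\partial_z\mu_z=-\mathrm{Var}_z(X)$. Next,
\[
\int_0^uQ_z=\max_{0\le x\le q(u)}\{ux-\E_z(x-X)_+\},
\]
and the maximum is attained at $x=Q_z(u)$. The right side is Lipschitz in $z$.
Wherever its derivative exists, it equals the partial derivative at the maximizer,
namely $\mathrm{Cov}_z((x-X)_+,X)=-\mu_z^2A_\tau(u)$. Dividing by $\mu_z$ and
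changing variable gives $\partial_\tau\ell_\tau=v_\tau\ell_\tau-A_\tau$.
\end{proof}

Let $H_\alpha$ be the gamma CDF with shape $\alpha$ and mean one. The following
identity comes from the gamma Stein equation; see, e.g., \citet{Dobler}.

\begin{lemma}\label{stein}
Let $v>0$ and $\alpha=1/v$, and for $x>0$ put
\[
W(x)=\E\big[\{(x-X)(1-X)-vX\}\1_{\{X\le x\}}\big],\qquad D(x)=\frac{W(x)}{vx}.
\]
There are functions $w_t\ge0$, not depending on $F$, such that
$\int_0^\infty w_t\le1+v$ and
\[
F(t)-H_\alpha(t)=-D(t)+\int_0^\infty D(x)w_t(x)\,\dd x,\qquad t>0 .
\]
For $t>0$ and $v$ in a compact subset of $(0,\infty)$, they form a relatively
compact subset of $L^1[a,b]$ whenever $0<a<b<\infty$.
\end{lemma}

\begin{proof}
The equation $vxf'(x)+(1-x)f(x)=\1_{\{x\le t\}}-H_\alpha(t)$ has the continuous
solution
\[
f(x)=\begin{cases}
\alpha[1-H_\alpha(t)]\int_0^1y^{\alpha-1}e^{\alpha x(1-y)}\dd y,&0\le x\le t,\\[1mm]
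\alpha H_\alpha(t)\int_1^\infty y^{\alpha-1}e^{\alpha x(1-y)}\dd y,&x>t,
\end{cases}
\]
where $f'$ is taken left-continuous. Both branches are convex, $f'$ jumps by
$-1/(vt)$ at $t$, and $f(x)$ and $xf'(x)$ vanish at infinity. Put $w_t(x)=vxf''(x)$
for $x\ne t$. Integration by parts gives $\int w_t=1+vf(0)\le1+v$. The compactness
assertion is clear from the formula for $f$. Since
$\dd W=K(F(x))\,\dd x-vx\,\dd F$, Fubini's theorem gives
\[
F(t)-H_\alpha(t)=\E[vXf'(X)+(1-X)f(X)]=-\int f'\,\dd W=\int W\,\dd f' ,
\]
which is the stated identity.
\end{proof}

The last two tools are classical, and we include their short proofs. Throughout,
$\theta(u)\in[0,\pi]$ is defined by $u=\sin^2(\theta/2)$, so that
$\dd u=\sqrt{u(1-u)}\,\dd\theta$. Even trigonometric polynomials in $\theta$ are
polynomials in $u$ of the same degree. The first lemma is a one-sided approximation
of Chebyshev--Markov--Stieltjes type \citep{Freud}.

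\begin{lemma}\label{onesided}
For integers $m\ge r\ge2$ and $u\in[0,1]$ there are $P^\pm\in\Pol_{m-1}$ with
$P^-\le\1_{[0,u]}\le P^+$ and
$P^+(s)-P^-(s)\le C_r(1+m|\theta(s)-\theta(u)|)^{-r}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $J$ be the Jackson kernel proportional to
$[\sin(\lfloor m/r\rfloor\theta/2)/\sin(\theta/2)]^{2r}$, with integral one. Its
degree is less than $m$, and
$\int_{-\pi}^\pi J(\theta)(1+m|\theta|)^r\dd\theta\le B$, where $B$ depends only on
$r$. On the circle, let $\chi$ be the indicator of $[-\theta(u),\theta(u)]$ and let
$\omega=[1+m\,\mathrm{dist}(\cdot,\{\pm\theta(u)\})]^{-r}$. Then
$|J*\chi-\chi|\le B\omega$ and $\omega/B\le J*\omega\le B\omega$. Take
$P^\pm=J*(\chi\pm B^2\omega)$.
\end{proof}

The second lemma is a one-sided form of Bohr's inequality; compare
\citet{Hormander}. Let $\mathcal F$ be the class of Schwartz functions $f$ whose
transform $\int f(t)e^{-i\xi t}\dd t$ has compact support in $(-1,1)$.

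\begin{lemma}\label{bohr}
Let $\phi\in L^\infty(\mathbb R)$ satisfy $\phi'\ge-M$ as a distribution, and
$\int f\phi=0$ for all $f\in\mathcal F$. Then $|\phi|\le\pi M$ almost everywhere.
\end{lemma}

\begin{proof}
After mollification we may assume that $\phi$ is smooth with bounded derivative.
For $\sigma<1$, a dilate $B$ of Beurling's function \citep{Vaaler} has exponential
type $\sigma$ and satisfies $B\ge\mathrm{sgn}$, $B'\in L^1$ and
$\int(B-\mathrm{sgn})=2\pi/\sigma$. Since $B'=B'*f$ for some $f\in\mathcal F$, we
have $\int B'\phi=0$. Hence
$2\phi(0)=\int(B-\mathrm{sgn})\phi'\ge-2\pi M/\sigma$. Let $\sigma\uparrow1$, and
apply the result to the translates of $\phi(t)$ and $-\phi(-t)$.
\end{proof}

\section{Distance to the gamma family}\label{sec:upper}

In this section we prove the upper bound. The Gini coefficient
$G(H_\alpha)=\Gamma(\alpha+\frac12)/[\sqrt\pi\,\Gamma(\alpha+1)]$ has negative
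derivative and range $(0,1)$. Hence exactly one gamma law has the same mean and
Gini coefficient as a given population.

\begin{theorem}\label{upper}
For each $\delta\in(0,1/2)$ there is a sequence $\varepsilon_m\to0$ with the
following property. Let $n\ge m\ge2$, let $F$ be an $(m,n)$-unbiased population
with $\delta\le G(F)\le1-\delta$, and let $H$ be the gamma CDF with the same mean
and Gini coefficient. Then
\[
|F(x)-H(x)|\le\frac{\pi\sqrt{H(x)[1-H(x)]}+\varepsilon_m}{m}\qquad\text{for all }x\ge0 .
\]
\end{theorem}

By Proposition~\ref{bias}, the theorem follows from the next statement, whose
slightly weaker hypotheses are needed in Section~\ref{sec:discrete}.

\begin{proposition}\label{main}
Consider a sequence of triples $(F,m,n)$ with $m\to\infty$, $n\ge m-1$, $\mu=1$,
$\delta\le G(F)\le1-\delta$ and
\begin{equation}\label{hyp}
\Big|\int_0^1P\,(q-\bar q)\Big|\le e^{-\sqrt n}\|P\|,\qquad P\in\Pol_{m-1}.
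\end{equation}
With $H$ as above,
$\limsup\,\sup_x\big\{m|F(x)-H(x)|-\pi\sqrt{H(x)[1-H(x)]}\big\}\le0$.
\end{proposition}

\begin{proof}
We may pass to subsequences and discard finitely many terms. The letters $c$ and
$C$ denote positive constants that do not depend on the term of the sequence. We
shall bound the function $D$ of Lemma~\ref{stein} for a suitable $v$, and show that
the integral in that lemma is negligible.

\medskip\noindent\emph{Step 1: A priori bounds.}
We have $\delta\le1-G(F)=\int_0^\infty(1-F)^2\le\delta/2+1-F(\delta/2)$. With
Markov's inequality, this gives $\mathbb P(\delta/2<X\le4/\delta)\ge\delta/4$.
Consequently, for $z\le1$,
\[
c\le\mu_z\le1,\qquad cz\le\tau\le z,\qquad q_\tau\le Cq,\qquad \int_0^1\ell_\tau\ge c .
\]
In particular these bounds hold for $\tau\le\tau_0:=n^{-1/2}$. Write
$\langle f_\tau\rangle=\int_0^{\tau_0}f_\tau\,ne^{-n\tau}\dd\tau$, and set
\[
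v=\langle v_\tau\rangle,\qquad
\Psi=\langle A_\tau-v_\tau\ell_\tau\rangle
=n\big(\ell-\langle\ell_\tau\rangle-e^{-\sqrt n}\ell_{\tau_0}\big).
\]
The last equality follows from Lemma~\ref{flow} and integration by parts, and it
gives $\Psi(0)=\Psi(1)=0$. The function $\bar q-\langle q_\tau\rangle$ is
non-negative with integral $e^{-\sqrt n}$. So \eqref{hyp} gives
\begin{equation}\label{orth}
\Big|\int_0^1P'\Psi\Big|=\Big|\int_0^1P\Psi'\Big|\le3ne^{-\sqrt n}\|P\|,
\qquad P\in\Pol_{m-1}.
\end{equation}
Taking $P(u)=u$ and using $\int_0^1A_\tau\le1$ shows that $v\le C$. Hence
$\int_0^{1/n}v_s\,\dd s\le C/n$.

The function $z\mapsto\E[X(1-e^{-zX})]=1-\exp(-\tau-\int_0^\tau v_s\,\dd s)$ is
increasing and concave. By the preceding bound it is at most $C/n$ at $z=1/n$, and
therefore at most $C(z+1/n)$ everywhere. It follows that
\begin{equation}\label{apriori}
\E[X\min(X,n)]\le C,\qquad
\|\ell_\tau-\ell\|\le\int_0^\tau v_s\,\dd s\le C(\tau+1/n)\quad(\tau\le\tau_0).
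\end{equation}
Truncating $X$ at $(1-u)^{-1/2}$ gives
\begin{equation}\label{top}
1-\ell(u)\le C\big(\sqrt{1-u}+1/n\big).
\end{equation}
Thus $q(u)\le C/\sqrt{1-u}$ for $1-u\ge m^{-2}$, and $1-\ell(1-m^{-2})\le C/m$.
Hence
\begin{equation}\label{mass}
\int_Iq\le C/m\quad\text{for every interval $I$ of $\theta$-length at most }1/m .
\end{equation}
Since each $A_\tau$ is non-decreasing,
$\Psi'\ge-\langle v_\tau q_\tau\rangle\ge-Cq$. Integrate this inequality against
$P^+-\1_{[0,u]}$ and $\1_{[0,u]}-P^-$, with $P^\pm$ from Lemma~\ref{onesided}. By
\eqref{orth}, for each fixed $r\ge2$,
\begin{equation}\label{kernel}
|\Psi(u)|\le C_r\int_0^1\frac{q(s)\,\dd s}{(1+m|\theta(s)-\theta(u)|)^r}+C_rm^{-r}.
\end{equation}
Together with \eqref{mass}, this yields $\|\Psi\|\le C/m$.

\medskip\noindent\emph{Step 2: The limit is gamma.}
By Helly's theorem and \eqref{top}, we may assume that $q\to q_\infty$ in $L^1$ and
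$v\to v_\infty$. The limit has Gini coefficient at least $\delta$, so $q_\infty$ is
not constant. By \eqref{apriori}, the convex functions $\ell_\tau$ converge to
$\ell_\infty$ uniformly in $\tau\le\tau_0$. At each continuity point $u$ of
$q_\infty$ we therefore have $q_\tau(u)\to q_\infty(u)$ and, by \eqref{A},
$A_\tau(u)\to A_\infty(u)$, again uniformly in $\tau$.

Since $\Psi\to0$, we obtain $A_\infty=v_\infty\ell_\infty$. Thus $v_\infty>0$,
$q_\infty$ is continuous, and the function $W$ of Lemma~\ref{stein} for the limit
law and $v_\infty$ vanishes. So the limit law is $H_\infty:=H_{1/v_\infty}$.

From $v_\tau\ge A_\tau(u)$ for all $u<1$ we get
$\liminf\inf_{\tau\le\tau_0}v_\tau\ge v_\infty$. Also
$\langle v_\tau\rangle\to v_\infty$, so $\langle|v_\tau-v_\infty|\rangle\to0$.
Since $A_\tau$ is monotone and bounded by $v_\tau$, we have
$\|A_\tau-v_\tau\ell_\tau\|\le2|v_\tau-v_\infty|+o(1)$ uniformly in $\tau$. Write
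$\Lambda_\tau=\ell_\tau-\ell$. Lemma~\ref{flow} now gives, for every fixed $t$,
\begin{equation}\label{slow}
\sup_{\tau\le t/n}\|\Lambda_\tau\|
\le\frac{e^t}{n}\big\langle\|A_\tau-v_\tau\ell_\tau\|\big\rangle=o(1/n).
\end{equation}

\medskip\noindent\emph{Step 3: Removing the average over tilts.}
Let $\Phi=A-v\ell$. We use the version
$\Psi'/n=-\langle q_\tau-q\rangle+e^{-\sqrt n}(q-q_{\tau_0})$. By \eqref{A},
\[
A_\tau-A=K(q_\tau-q)-(1+q_\tau)\Lambda_\tau+\int_0^u(q_\tau+q)\,\dd\Lambda_\tau .
\]
Therefore
\begin{equation}\label{resolvent}
\Phi=\Psi+\frac Kn\Psi'+R,
\end{equation}
where
\[
R(u)=\Big\langle(1+v_\tau+q_\tau)\Lambda_\tau-\int_0^u(q_\tau+q)\,\dd\Lambda_\tau\Big\rangle
+e^{-\sqrt n}\big[A-K(q-q_{\tau_0})\big].
\]
Since $q_\tau+q$ is non-decreasing and at most $Cq$,
\[
|R(u)|\le C[1+q(u)]\Big\langle(1+v_\tau)\sup_{[0,u]}|\Lambda_\tau|\Big\rangle
+Ce^{-\sqrt n}uq(u).
\]
For each integer $t\ge0$, \eqref{apriori} gives
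\[
\big\langle(1+v_\tau)(\tau+1/n)\1_{\{\tau>t/n\}}\big\rangle
\le\frac Cn\sum_{i\ge t}(i+2)^2e^{-i}.
\]
Combined with \eqref{slow}, this shows that
$\langle(1+v_\tau)\|\Lambda_\tau\|\rangle=o(1/n)$. Moreover, Lemma~\ref{flow} gives
$\sup_{[0,u]}|\Lambda_\tau|\le C(\tau+1/n)uq(u)$, and $q(1/2)\le2$. Hence there is
$\beta=o(1/m)$ such that
\begin{equation}\label{R}
|R|\le\beta(1+q)\ \text{ on }(0,1),\qquad |R(u)|\le Cuq(u)/m\ \text{ for }u\le1/2 .
\end{equation}

Extend $\Phi$ to the completed graph $\{(u,x):q(u)\le x\le q(u+)\}$ by
\[
\Phi(u,x)=K(u)x+\int_0^uq^2-(1+v)\ell(u).
\]
Then $W(x)=\Phi(F(x),x)$, and along the graph
\begin{equation}\label{graph}
\dd\Phi=K\,\dd x-vx\,\dd u .
\end{equation}
Let $0<\rho\le\min(u,1-u)/2$ and $I=[u-\rho,u+\rho]$. By concavity,
$K(u)/2\le K\le3K(u)/2$ on $I$. Integration by parts then bounds the mean of
$\Psi+K\Psi'/n$ over either half of $I$ by $[1+6K(u)/(n\rho)]\sup_I|\Psi|$ in
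absolute value. By \eqref{graph}, $\Phi+v\ell$ is non-decreasing along the graph.
If $K(u)\ge2\beta$, then so are $\Phi+v\ell\pm\beta(1+x)$ over $I$. Averaging
\eqref{resolvent} over the two halves of $I$ therefore gives
\begin{equation}\label{local}
|\Phi(u,x)|\le\Big(1+\frac{6K(u)}{n\rho}\Big)\sup_I|\Psi|+v\int_Iq+
\begin{cases}\sup_I|R|&\text{always},\\ \beta(1+x)&\text{if }K(u)\ge2\beta.\end{cases}
\end{equation}
Taking $\rho=1/m$ shows that $m\Phi$ is bounded for $u$ in a compact subset of
$(0,1)$.

\medskip\noindent\emph{Step 4: The upper tail.}
By \eqref{apriori}, some $\tau\le1/n$ has $v_\tau\le C$. The Cauchy--Schwarz
inequality for $q_\tau$ and \eqref{slow} give
$K(u)\le1-\ell(u)\le C\sqrt{1-u}+o(1/m)$, uniformly in $u$.

Fix $\epsilon\in(0,1)$ and let $u^*>1/2$ solve $K(u^*)=\epsilon/m$. For
$1/2\le u\le u^*$ we eventually have
$2\beta\le\epsilon/m\le K(u)\le C\sqrt{1-u}$. So
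$\rho=c\epsilon\sqrt{1-u}/m$ is admissible in \eqref{local}, and with \eqref{mass}
we get
\[
|\Phi(u,x)|\le\frac{C}{\epsilon m}+\beta(1+x).
\]
Concavity gives $1-u^*\le CK(u^*)$. If $F(x)>u^*$, then \eqref{graph} yields
\[
|W(x)-\Phi(u^*)|\le K(u^*)x+v[1-\ell(u^*)]\le C\epsilon(1+x)/m .
\]
Since $F(2)\ge1/2$, we conclude that eventually
\begin{equation}\label{right}
m|D(x)|\le\frac{C}{\epsilon x}+C\epsilon\qquad\text{for all }x\ge2,
\end{equation}
with $C$ independent of $\epsilon$.

\medskip\noindent\emph{Step 5: The lower tail.}
Let $m^{-3/2}\le u\le1/8$ and $\rho=\sqrt u/m\le um^{-1/4}$. If $u'\in I$ and
$s\ge2u$, then $m|\theta(s)-\theta(u')|\ge cm^{1/4}$. Thus \eqref{kernel},
\eqref{R} and \eqref{local} give
\begin{equation}\label{low}
|\Phi(u,x)|\le C_r\sqrt u\,q(2u)/m+C_rm^{-r/4}.
\end{equation}
We need to compare $q(2u)$ with $q(u)$. Since $K(s)\ge cs$ on $[0,1/2]$, we have
$A(u)\ge c[uq(u)-\ell(u)]$. Using $A=\Phi+v\ell$ and $uq(2u)\le\ell(3u)$, we obtain
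\begin{equation}\label{boot}
uq(u)\le C_0\ell(u)+C_rm^{-1/4}\ell(3u)+C_rm^{-r/4},
\end{equation}
where $C_0$ does not depend on $r$. By Step 2 there is a fixed integer $N\ge C_0+2$
such that $sq(s)\le N\ell(s)$ on $[1/8,1/2]$. Take $r=8N$.

Suppose that $sq(s)\le N\ell(s)$ on $(u,1/2]$, where $m^{-3/2}\le u\le1/8$.
Integration gives $\ell(3u)\le3^N\ell(u)$ and $\ell(u)\ge cu^N\ge cm^{-3N/2}$. For
large $m$, \eqref{boot} then gives $uq(u)\le(C_0+1)\ell(u)$. Since $sq(s)$ is
non-decreasing and $\ell$ is continuous, the inequality $sq(s)\le N\ell(s)$ extends
a little to the left of $u$. It therefore holds on all of $[m^{-3/2},1/2]$.

Consequently $q(2u)\le3^N\ell(u)/u\le3^Nq(u)$ and $q(u)\ge cu^{N-1}$. By
\eqref{low}, $m|D(x)|\le C\sqrt{F(x)}$ when $m^{-3/2}\le F(x)\le1/8$. For smaller
$F(x)$ we use the trivial bound $|W(x)|\le(1+v)xF(x)$. Hence
\begin{equation}\label{left}
m|D(x)|\le C\sqrt{F(x)}+Cm^{-1/2}\qquad\text{whenever }F(x)\le1/8 .
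\end{equation}

\medskip\noindent\emph{Step 6: The sharp constant.}
Let $x\to x_*\in(0,\infty)$ along the sequence, so that
$F(x)\to u_*=H_\infty(x_*)$. Put $\theta_0=\theta(F(x))$ and
$u(t)=\sin^2[(\theta_0+t/m)/2]$ for $t\in\mathbb R$. Along a subsequence, $m/n$
converges and the bounded functions $m\Psi(u(t))$ converge weak-$*$ to some
$\psi\in L^\infty(\mathbb R)$.

In the variable $t$, the coefficient of the derivative in \eqref{resolvent} is
$(m/n)K/\sqrt{u(1-u)}$. Locally uniformly, this coefficient tends to a constant
$\kappa$ and its derivative tends to zero. Also $mR(u(t))\to0$ locally uniformly.
Thus $m\Phi(u(t))$ converges as a distribution to $\phi=\psi+\kappa\psi'$. By
Step 3, $\phi$ is bounded. By \eqref{graph}, $\phi'\ge-M$, where
$M=v_\infty x_*\sqrt{u_*(1-u_*)}$.

For $f\in\mathcal F$ put
$T(\theta)=\sum_{\pm}\sum_{l\in\mathbb Z}f(m(\pm\theta-\theta_0+2\pi l))$. By
Poisson summation, for large $m$ this is an even trigonometric polynomial of degree
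at most $m-2$, and $\|T\|\le C$. Unfolding the sum and using \eqref{orth},
\[
\int_{\mathbb R}f(t)\,m\Psi(u(t))\sqrt{u(t)[1-u(t)]}\,\dd t
=m^2\int_0^1T(\theta(u))\Psi(u)\,\dd u\longrightarrow0 .
\]
Hence $\int f\psi=0$ for all $f\in\mathcal F$, and the same holds for $\phi$.
Lemma~\ref{bohr} gives $|\phi|\le\pi M$.

For small $h>0$, \eqref{graph} shows that $mW(x)$ is at most the mean of
$m\Phi(u(t))$ over $[0,h]$ plus $Ch$, and at least its mean over $[-h,0]$ minus
$Ch$. Therefore
\begin{equation}\label{bulk}
\limsup m|D(x)|\le\frac{\pi M}{v_\infty x_*}=\pi\sqrt{u_*(1-u_*)} .
\end{equation}

\medskip\noindent\emph{Step 7: Conclusion.}
By \eqref{right}, \eqref{left} and \eqref{bulk},
\begin{equation}\label{D}
m|D|\le\pi\sqrt{H_\infty(1-H_\infty)}+o(1)\quad\text{uniformly on }(0,\infty).
\end{equation}
Applying \eqref{orth} to fixed polynomials shows that $m\Psi\to0$ weak-$*$. By
\eqref{resolvent}, so does $m\Phi$ on compact subsets of $(0,1)$. By \eqref{graph},
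$\Phi\,\dd x=\dd(\Phi^2)/(2K)+(vx/K)\Phi\,\dd u$ along the graph. For fixed
$0<a<b$ this gives
\[
\int_a^bW\,\dd x=O(m^{-2})+\int_{F(a)}^{F(b)}\frac{vq}{K}\,\Phi\,\dd u=o(1/m),
\]
because $vq/K$ converges locally uniformly. Hence $mD\to0$ weak-$*$ in
$L^\infty(0,\infty)$.

The compactness in Lemma~\ref{stein} now gives $\sup_t|\int_a^bmDw_t|\to0$. By
\eqref{D}, the rest of the integral is uniformly small when $a$ is small and $b$ is
large. With $\alpha=1/v$, we conclude that
\begin{equation}\label{final}
m(F-H_\alpha)=-mD+o(1)\quad\text{uniformly on }(0,\infty).
\end{equation}
Finally,
\[
G(F)-G(H_\alpha)=\int_0^\infty(F-H_\alpha)(2-F-H_\alpha)\,\dd x=o(1/m),
\]
since $m(F-H_\alpha)\to0$ weak-$*$ and the second factor converges in $L^1$. The
shape of $H$ thus differs from $\alpha$ by $o(1/m)$, and
$\|H-H_\alpha\|=o(1/m)$. The result follows from \eqref{D} and \eqref{final}, and
at $x=0$ from right-continuity.
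\end{proof}

\section{Unbiasedness in discrete populations}\label{sec:discrete}

In this section we show that Theorem~\ref{upper} cannot be improved, by finding
unbiased populations with as few values as possible.

\begin{theorem}\label{discrete}
(a) For $n\ge m\ge2$, every $(m,n)$-unbiased population has at least
$\lceil m/2\rceil+1$ support points.

(b) For each $\delta\in(0,1/2)$ there is $m_0$ such that, for all $n\ge m\ge m_0$
and $g\in[\delta,1-\delta]$, some $(m,n)$-unbiased population with Gini coefficient
$g$ has exactly $\lceil m/2\rceil+1$ support points, all positive.
\end{theorem}

We first restate the problem in terms of moments. A quantile function with integral
one can be written as
\begin{equation}\label{eta}
q(u)=\int_{[0,u)}\frac{\eta(\dd s)}{1-s},
\end{equation}
where the probability measure $\eta$ is the image of $[1-F(x)]\,\dd x$ under $F$.
The mean of $\eta$ is $G(F)$, and $\eta\{0\}$ is the left endpoint of the support
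of $F$. By \eqref{qbar}, the measure $\bar\eta$ corresponding to $\bar q$ is given
by
\begin{equation}\label{etabar}
\int f\,\dd\bar\eta=p^nf(0)+\int_0^\infty\!\!\int_0^\infty
f(F_z(x))\,[1-F_z(x)]\,n\Lap^n(z)\,\dd x\,\dd z .
\end{equation}
This formula is unchanged if $X$ is rescaled, and it gives $\bar\eta=\delta_0$, the
point mass at $0$, if $X$ is a positive constant. The mean $\bar G$ of $\bar\eta$
is the expectation of the Gini estimator $\widehat I_2$, with weights $(-1,1)$. The
map $P\mapsto(1-s)^{-1}\int_s^1P$ is a bijection of $\Pol_{m-1}$. So
Proposition~\ref{bias} says that $F$ is $(m,n)$-unbiased exactly when $\eta$ and
$\bar\eta$ have the same moments up to order $m-1$.

Formula \eqref{etabar} has two consequences.
\begin{itemize}
\item[(P1)] If $F$ has $J+1\ge2$ support points, the restriction of $\eta$ to
$(0,1)$ consists of $J$ atoms $s_1<\cdots<s_J$. The restriction of $\bar\eta$ to
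$(0,1]$ is non-zero, has no atoms, and is carried by $[s_1,1]$. Indeed,
$z\mapsto F_z(x)$ is strictly increasing when $0<F(x)<1$.
\item[(P2)] Let $F_j\to F$ weakly, where all these laws have finite positive means.
By Fatou's lemma, every weak limit point of $\bar\eta_j$ dominates $\bar\eta$ on
$(0,1]$. If also $\bar G_j\to\bar G$, a comparison of means gives
$\bar\eta_j\to\bar\eta$.
\end{itemize}

We also use the theory of principal representations
\citep[Chapters II--IV]{KS}. Let $\mathcal M_N$ be the compact convex set of moment
vectors $(c_1,\ldots,c_N)$ of probability measures on $[0,1]$. The \emph{index} of
a finitely supported measure counts $1$ for each atom in $(0,1)$ and $1/2$ for each
atom at an endpoint. A boundary point of $\mathcal M_N$ has exactly one
representing measure, and its index is at most $N/2$. An interior point has exactly
two representing measures of index $(N+1)/2$: the \emph{lower} one, with no atom at
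$1$, and the \emph{upper} one, with an atom at $1$. They are respectively the
unique minimizer and the unique maximizer of the moment of order $N+1$.

\begin{proof}[Proof of Theorem~\ref{discrete}]
(a) In the notation of (P1), the polynomial $s(s-s_1)\prod_{i\ge2}(s-s_i)^2$ has
degree $2J$. Its integral is zero under $\eta$ and positive under $\bar\eta$. Hence
$2J\ge m$.

(b) Let $d=\lceil m/2\rceil\ge2$, so that $n\ge2d-1$. We look for $\eta$ with mean
$g$, consisting of an atom at $0$ and $d$ atoms in $(0,1)$, whose moments agree
with those of $\bar\eta$ up to order $2d-1$.

\medskip\noindent\emph{Step 1: A self-map.}
Let $\mathcal C=\{\mathbf c\in\mathcal M_{2d}:c_1=g\}$. Each
$\mathbf c\in\mathcal C$ has a representing measure $\eta$ with at most $d$ support
points in $(0,1]$. It is unique, because the difference of two such measures has at
most $2d+1$ support points and annihilates $\Pol_{2d}$. By compactness, $\eta$
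depends continuously on $\mathbf c$.

For $\mathbf c'\in\mathcal M_{2d-1}$, let $[c^-,c^+]$ be the range of the moment of
order $2d$. The functions $c^\pm$ are continuous in $\mathbf c'$: by convexity or
concavity in the interior, and by uniqueness of the representing measure on the
boundary.

Fix $t\ge0$. Given $\mathbf c\in\mathcal C$, define $q$ by \eqref{eta}. Its
integral is $1-\eta\{1\}>0$. Let $\bar\eta$ and $\bar G$ be computed from the law
with quantile function $q+t$. Let $\eta_*$ be the uniform law on $[g,1]$, and
consider the signed measures
\[
\zeta=\lambda\bar\eta+\epsilon\eta_*+(1-\lambda-\epsilon)\delta_0,\qquad
\epsilon=\frac{2(g-\lambda\bar G)}{1+g},\qquad0\le\lambda\le\min(2,g/\bar G).
\]
They have mass one and mean $g$, and $\epsilon\ge0$. For $\lambda=0$, the vector
$\mathbf c'$ of the first $2d-1$ moments of $\zeta$ is a fixed interior point of
$\mathcal M_{2d-1}$. Choose the largest admissible $\lambda$ for which
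$\mathbf c'\in\mathcal M_{2d-1}$. This $\lambda$ is positive and depends
continuously on $\bar\eta$. Define
\[
T_t(\mathbf c)=\big(\mathbf c',\ \text{the point of $[c^-,c^+]$ nearest to }
c_{2d}+\bar G-g\big)\in\mathcal C .
\]
Realize the sample as $q(U_i)+t$, with $U_i$ independent and uniform. The statistic
$\widehat I_2$ is bounded, and continuous away from the origin. So for $t>0$,
$\bar G$ is continuous in $\mathbf c$, and by (P2) so is $T_t$. Brouwer's theorem
gives a fixed point, with measure $\eta^t$. Let $t\downarrow0$ along a sequence for
which $\eta^t$ converges to some $\eta$.

\medskip\noindent\emph{Step 2: The limit is a fixed point of $T_0$.}
Suppose that $\eta$ has fewer than $d$ atoms $s_i$ in $(0,1]$, and put
$P(s)=s\prod_i(s-s_i)^2\in\Pol_{2d-1}$. Then
\[
\lambda^t\int P\,\dd\bar\eta^t+\epsilon^t\int P\,\dd\eta_*=\int P\,\dd\eta^t\to0 .
\]
Thus $\epsilon^t\to0$ and $\lambda^t\bar G^t\to g$, so $\lambda^t$ and $\bar G^t$
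stay away from zero. By (P2), $\int P\,\dd\bar\eta=0$, and by (P1), $\eta$ has no
atom in $(0,1)$. But then $q$ is a positive constant and $\bar G^t\to0$, a
contradiction.

So $\eta$ has exactly $d$ atoms $s_1<\cdots<s_d$ in $(0,1]$, and the atoms of
$\eta^t$ in $(0,1]$ converge to them. If all $U_i<s_1$, the sample is eventually
constant and $\widehat I_2=0$, as it is in the limit. Otherwise the limiting sample
is almost surely non-zero. Hence $\bar G^t\to\bar G$. By (P2), $\eta$ gives a fixed
point of $T_0$. In particular, $\eta$ and $\zeta$ have the same moments up to order
$2d-1$.

\medskip\noindent\emph{Step 3: There is no atom at $1$.}
Suppose that $s_d=1$. If $\eta\{0\}=0$, then $s_1\le g$. If $\eta\{0\}>0$, then
$\eta$ has index $d$, so $\mathbf c'$ is interior and $\eta$ is its upper
representation. In that case $c_{2d}=c^+>c^-$, so the fixed-point equation forces
$\bar G\ge g$, whence $\lambda=g/\bar G$ and $\epsilon=0$.

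In both cases the restriction of $\zeta$ to $(0,1]$ is a non-zero positive measure
without atoms, carried by $[s_1,1]$. The polynomial
$s(1-s)(s-s_1)\prod_{i=2}^{d-1}(s-s_i)^2$ has degree $2d-1$. Its integral is zero
under $\eta$ and positive under $\zeta$, which is impossible.

Hence $s_d<1$, and $\eta$ corresponds to a population with mean one, Gini
coefficient $g$ and $d+1$ support points. Moreover, $\mathbf c'$ is interior and
$c_{2d}<c^+$. Therefore $\bar G\le g$ and $\lambda=\min(2,g/\bar G)\ge1$. If
$\eta\{0\}>0$, then also $c_{2d}>c^-$. This gives $\bar G=g$ and $\zeta=\bar\eta$,
so the population has all the required properties.

\medskip\noindent\emph{Step 4: There is an atom at $0$ for large $m$.}
Suppose that $\eta\{0\}=0$ along a sequence of triples $(m,n,g)$ with $m\to\infty$.
Then $p=s_1\le g\le1-\delta$ and $\bar\eta\{0\}=p^n$. The monic polynomial
$P(s)=(s-p)\prod_{i=2}^d(s-s_i)^2$ satisfies $-1\le P(0)<0$ and
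$\int P\,\dd\zeta=\int P\,\dd\eta=0$. It follows that
\begin{equation}\label{tiny}
0<\int_{(0,1]}P\,\dd\bar\eta\le\zeta\{0\}=p^n-(\lambda-1)(1-p^n)-\epsilon\le p^n .
\end{equation}
For large $n$ this gives $\lambda-1\le2(1-\delta)^n<1$, and hence $\epsilon=0$. So
$q-\bar q$ has the same integrals as $(\lambda-1)(\bar q-1)$ against $\Pol_{2d-1}$.
Proposition~\ref{main} applies with order $2d$. Along a subsequence, $F$ converges
uniformly to a gamma CDF, and in particular $p\to0$.

For $x\in[1,2]$ and $z\in[0,1]$ we now have $1-F_z(x)\ge c$, $\Lap(z)\ge e^{-1}$
and
\[
c\le\partial_zF_z(x)=\E_z\big[(X_2-X_1)\1_{\{X_1\le x<X_2\}}\big]\le1 .
\]
By the Korkine--Zolotarev inequality \citep[see][]{DL}, a monic polynomial of
degree $2d-1$ satisfies $\int_I|P|\ge4(|I|/4)^{2d}$ on any interval $I$. Substitute
$s=F_z(x)$ for $z$ in \eqref{etabar}. Since $2d\le n+1$, we get
$\int_{(0,1]}P\,\dd\bar\eta\ge c^n$ for some constant $c>0$. This contradicts
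\eqref{tiny}, because $p\to0$.
\end{proof}

By combining Theorems~\ref{upper} and~\ref{discrete}, we can identify the worst
case.

\begin{corollary}\label{sharp}
Fix $\delta\in(0,1/2)$. As $m\to\infty$, uniformly in $n\ge m$ and
$g\in[\delta,1-\delta]$,
\[
\sup_F\,\inf_{H\ \mathrm{gamma}}\|F-H\|=\frac{\pi+o(1)}{2m},
\]
where $F$ ranges over the $(m,n)$-unbiased populations with $G(F)=g$. Moreover, fix
$g$ and the mean, and let $H$ be the matching gamma CDF. The populations of
Theorem~\ref{discrete}(b) satisfy $m\sup_I|F-H|\to\pi\max_I\sqrt{H(1-H)}$ for every
compact interval $I\subset(0,\infty)$ of positive length.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{upper}. For the lower bounds, take a
sequence of populations from Theorem~\ref{discrete}(b) with mean one, $m\to\infty$
and convergent $g$. The intervals $[\theta(F(x-)),\theta(F(x))]$, one for each atom
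$x$, divide $[0,\pi]$ into at most $m/2+2$ pieces. By Theorem~\ref{upper}, the
pieces that meet a fixed compact subset of $(0,\pi)$ have length at most
$(2\pi+o(1))/m$.

Suppose that, along a subsequence, all pieces meeting some fixed interval of length
$h>0$ inside $(0,\pi)$ had length at most $(2\pi-\epsilon)/m$. The number of pieces
would then be at least
\[
m\Big(\frac{\pi-h}{2\pi}+\frac h{2\pi-\epsilon}-o(1)\Big)>\frac m2+2 ,
\]
which is impossible. So every fixed interval of $(0,\infty)$ of positive length
contains an atom $x$ of mass $(2\pi\sqrt{H(x)[1-H(x)]}-o(1))/m$. The distance from
$F$ to any continuous CDF near $x$ is at least half of this mass. Applying this to
short intervals proves both assertions.
\end{proof}

\begin{remark}
Some lower bound on $m$ is needed in Theorem~\ref{discrete}(b). Let $X$ take the
values $a<b$ with probabilities $s$ and $1-s$. For $n=2$ we have
$\E[\widehat I_2]=2s(1-s)(b-a)/(a+b)$, while $G=s(1-s)(b-a)/\mu$. So $X$ is
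$(2,2)$-unbiased exactly when $s=1/2$, and then $G\le1/2$.
\end{remark}

\section{Unbiasedness in Poisson processes}\label{sec:poisson}

Theorem~\ref{upper} keeps the Gini coefficient away from one. When it tends to one
as the sample grows, a few observations can hold most of the total, and the natural
limit of the sample is a Poisson process. For example, samples of size $n$ with
gamma shape $\alpha/n$ converge to the jumps of a gamma process \citep{Kingman}. In
this setting there are infinitely many ranks, and the converse becomes exact.

\begin{theorem}\label{poisson}
Let $J_1\ge J_2\ge\cdots$ be the points of a Poisson process on $(0,\infty)$ whose
intensity $\nu$ satisfies $\nu(0,\infty)=\infty$ and
$\mu=\int x\,\nu(\dd x)<\infty$. Let $S=\sum_kJ_k$. Then
\[
\E\Big[\frac{J_k}S\Big]=\frac{\E[J_k]}{\E[S]}\qquad\text{for all }k\ge1,
\]
or equivalently $\mathrm{Cov}(J_k/S,S)=0$ for all $k$, if and only if
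$\nu(\dd x)=\alpha x^{-1}e^{-\lambda x}\dd x$ for some $\alpha,\lambda>0$.
\end{theorem}

\begin{proof}
For a gamma process the normalized jumps are independent of $S$ \citep{Kingman},
which proves sufficiency. We prove necessity in three steps.

\medskip\noindent\emph{Step 1: An integral equation.}
Let $Q:(0,\infty)\to(0,\infty)$ be the non-increasing, right-continuous function
that maps Lebesgue measure to $\nu$. We may take $J_k=Q(\Gamma_k)$, where the
$\Gamma_k$ are the arrival times of a unit Poisson process \citep{FK}. Put
\[
\psi(z)=\int_0^\infty(1-e^{-zQ(s)})\,\dd s,\qquad
\varpi(\dd z)=\mu e^{-\psi(z)}\dd z,\qquad
\beta_z(t)=\int_0^te^{-zQ(s)}\dd s .
\]
Let $\gamma_z$ be the inverse of $\beta_z$, and let $Q_z=Q\circ\gamma_z\le Q$.
Tilting by $e^{-zS}$ gives a Poisson process with intensity $e^{-zx}\nu(\dd x)$,
which is the image of Lebesgue measure under $Q_z$. Since $\psi(\infty)=\infty$, we
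have $\int\psi'\,\dd\varpi=\mu$. Since $\psi'(z)<\mu$ for $z>0$, the total mass of
$\varpi$ exceeds one.

Writing $1/S=\int_0^\infty e^{-zS}\dd z$, the hypothesis becomes
\[
\int_0^\infty\Big[Q(s)-\int Q_z(s)\,\varpi(\dd z)\Big]s^{k-1}e^{-s}\,\dd s=0,
\qquad k\ge1 .
\]
The bracket is integrable, because $\int_0^\infty Q_z=\psi'(z)$. All derivatives of
its Laplace transform vanish at $1$, so the bracket vanishes almost everywhere. By
right-continuity,
\begin{equation}\label{fixed}
Q(s)=\int Q_z(s)\,\varpi(\dd z),\qquad s>0 .
\end{equation}

Let $\rho=-\dd Q$. By \eqref{fixed},
$\rho(E)=\int\varpi\{z:\beta_z(t)\in E\}\,\rho(\dd t)$ for Borel sets $E$. The map
$z\mapsto\beta_z(t)$ has a continuous negative derivative, so $\rho$ vanishes on
Lebesgue null sets. Hence $Q$ is locally absolutely continuous.

Let $h=-Q'/Q$ and $\kappa=\operatorname{ess\,inf}h$, and choose a Borel version with
$h\ge\kappa$ everywhere. Put
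\[
h_z=-Q_z'/Q_z=e^{zQ_z}\,(h\circ\gamma_z)\ge\kappa,\qquad r_z=Q_z/Q\le1 .
\]
Equation \eqref{fixed} and its derivative say that, for almost every $s$,
\begin{equation}\label{mean}
\int r_z(s)\,\varpi(\dd z)=1,\qquad \int h_z(s)\,r_z(s)\,\varpi(\dd z)=h(s).
\end{equation}

\medskip\noindent\emph{Step 2: Near-minimizers of $h$.}
This step is in the spirit of \citet{CD}. Differentiating $\beta_z(\gamma_z(s))=s$
in $z$ gives $0<\partial_z\gamma_z(s)\le e^{zQ_z(s)}\psi'(z)$. Therefore
$\partial_zr_z\ge-h_zr_z\psi'(z)$. Integrating, and using $\psi'\le\mu$ and
\eqref{mean},
\[
r_z(s)e^{\kappa\psi(z)}
\ge1-\int_0^z(h_y-\kappa)\,r_y\,\psi'(y)e^{\kappa\psi(y)}\dd y
\ge1-e^{(1+\kappa)\psi(z)}[h(s)-\kappa].
\]
Choose points $s$ satisfying \eqref{mean} along which $h(s)\to\kappa$. Fatou's
lemma in the first equation of \eqref{mean} gives
\begin{equation}\label{malthus}
\int e^{-\kappa\psi(z)}\,\varpi(\dd z)\le1 .
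\end{equation}
In particular $\kappa>0$, since $\varpi$ has mass greater than one.

\medskip\noindent\emph{Step 3: A self-improving bound.}
Let $\lambda=\operatorname{ess\,inf}\,Q^{-1}\log(h/\kappa)\in[0,\infty)$, where
$Q^{-1}=1/Q$. Then $h\ge\kappa e^{\lambda Q}$ almost everywhere, so
\begin{equation}\label{psi}
\psi'(z)=\int_0^\infty Qe^{-zQ}\dd s
\le\frac1\kappa\int_0^\infty(-Q')e^{-(\lambda+z)Q}\dd s\le\frac1{\kappa(\lambda+z)} .
\end{equation}
Also $h_z\ge\kappa e^{(\lambda+z)Q_z}$ almost everywhere. Jensen's inequality for
the probability measure $r_z\,\varpi(\dd z)$ in \eqref{mean} gives, for almost
every $s$,
\begin{equation}\label{jensen}
\frac1{Q(s)}\log\frac{h(s)}\kappa\ge\int(\lambda+z)\,r_z^2(s)\,\varpi(\dd z).
\end{equation}

Suppose that $\lambda=0$, and put $z_0=1/(2\mu)$. By \eqref{psi},
$e^{-\kappa\psi(z)}\ge c/z$ for $z\ge z_0$. So \eqref{malthus} gives
$\int_{z_0}^\infty z^{-1}\varpi(\dd z)<\infty$. Since $\varpi[0,z_0]\le1/2$, we have
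$\int_{z_0}^\infty r_z\,\varpi(\dd z)\ge1/2$. By the Cauchy--Schwarz inequality, the
right side of \eqref{jensen} is bounded below by a positive constant. This
contradicts the definition of $\lambda$.

Thus $\lambda>0$. The Cauchy--Schwarz inequality in \eqref{jensen} now gives
$\lambda\ge[\int(\lambda+z)^{-1}\varpi(\dd z)]^{-1}$. By \eqref{psi},
$\lambda/(\lambda+z)\le e^{-\kappa\psi(z)}$. Together with \eqref{malthus}, these
inequalities yield
\[
1\le\int\frac\lambda{\lambda+z}\,\varpi(\dd z)
\le\int e^{-\kappa\psi(z)}\,\varpi(\dd z)\le1 .
\]
Equality holds throughout, so $\psi(z)=\kappa^{-1}\log(1+z/\lambda)$. This is the
Laplace exponent of the stated intensity, with $\alpha=1/\kappa$.
\end{proof}

\begin{remark}
Normalizing a gamma process gives the Dirichlet process. Theorem~\ref{poisson}
therefore singles out the Dirichlet process among normalized pure-jump
subordinators with infinitely many jumps and finite mean. One covariance for each
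rank is enough to force full independence of the weights and the total.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have determined how far the unbiasedness theorem of \citet{VS26} extends beyond
gamma populations at a single sample size. For Gini coefficients in a compact subset
of $(0,1)$, unbiasedness of all estimators of order $m$ confines the population to
a band of half-width $(\pi\sqrt{H(1-H)}+o(1))/m$ around the matching gamma CDF $H$.
Unbiased populations with the minimal number of values asymptotically reach the
edge of this band. For Poisson processes with infinitely many points and finite
expected total, the corresponding condition characterizes the gamma process exactly.

The proof of Theorem~\ref{upper} uses compactness and gives no explicit rate for
$\varepsilon_m$. We also leave open the form of the finite-sample bound when the
Gini coefficient tends to zero or one with $m$.

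\end{document}
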